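# Weighting Is Complete and Minimax Optimal in Graphical Models of Missing Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Guo and Nabi (2026) identify propensity scores in missing data DAGs through trees of interventions on the missingness indicators. Their criterion is not necessary for identification. We replace it by a criterion that is necessary and sufficient in every graph, for an unrestricted target law on arbitrary state spaces. A propensity score at any evaluation, the target law, or the full law is identified if and only if it is identified by inverse-weighted estimating equations that use only the missingness pattern and the scores computable from each row. The equivalence is quantitative. One modulus, determined by the graph and the positivity bounds, gives the minimax risk up to constants, and a weighting estimator attains that risk. We also give a graphical rule that strictly contains the tree and odds ratio methods and supports root-$n$ inference with nonparametric nuisance estimates. Finally, we show that the tree criterion can fail when scores are only bounded away from zero. For that setting we give a replacement, which is complete for a class of graphs that includes Markov response processes of every order.

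*Keywords:* Missing not at random, missing data DAGs, completeness, positivity, estimating equations, minimax risk.

## 1 Introduction

When the chance of observing a variable depends on values that may themselves be missing, the complete data distribution can be recovered only under assumptions on the response process. Missing data directed acyclic graphs (mDAGs) state such assumptions one indicator at a time (Mohan et al., 2013).

Several procedures give sufficient conditions for identifying the complete data distribution, or target law (Shpitser et al., 2015; Tian, 2017; Bhattacharya et al., 2019). Nabi et al. (2020) used odds ratios to characterize identification of the full law, which also includes the missingness mechanism. Their condition excludes colluders, although many graphs with colluders have an identified target law. Nabi and Bhattacharya (2023) and Karvanen (2026) exhibit structures that prevent target law identification. Saki and Faghihi (2026) classify the identified graphs that place no restriction on finite observed tables.

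The closest work is Guo and Nabi (2026), hereafter GN. Their Theorem 1 identifies a propensity score by weighting whenever an intervention tree satisfies a separation criterion, and their inference results use parametric models for the scores. They point out that the criterion is incomplete. Among their open questions are weighting-based identification of the full law, combination with odds ratios, and inference with machine learning.

This paper shows that the incompleteness is a limitation of trees and not of weighting. We make three contributions.

1. **A necessary and sufficient criterion.** In every mDAG, each identified continuous function of the scores is identified by weighting equations that can be chosen without knowing the target law or the state spaces. Identification is then automatically stable, uniformly over state spaces (Theorem 1).
2. **Optimality.** In every mDAG, an estimator built from these equations attains the minimax risk for the scores up to a constant factor (Theorem 5).
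3. **Explicit graphical rules.** Theorem 3 merges trees with odds ratios, and Theorem 6 gives root-$n$ inference for the resulting functionals. Theorem 4 treats the positivity assumption stated in GN, under which their Theorem 1 has a counterexample.

Several ingredients are borrowed. The form of our estimating functions is that of Robins et al. (1994) and Rotnitzky and Robins (1997). Reducing the data to scores is in the spirit of Rosenbaum and Rubin (1983). Estimation by pairwise tests goes back to Le Cam (1973) and Birgé (1983), and the use of a Hellinger modulus and convex duality to Donoho and Liu (1991) and Juditsky and Nemirovski (2009). Our converse uses secret sharing, which Ibinson et al. (2007) used to construct extremal pairs of distributions. Here it turns any failure of the weighting criterion into two laws of the given mDAG.

Section 2 fixes notation and Section 3 develops examples. Sections 4 and 5 treat identification and estimation, and Section 6 discusses limitations. Proofs are in the appendix.

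## 2 Problem Setup and Notation

Let $X=(X_0,X_1,\dots,X_K)$ have coordinates in arbitrary standard Borel spaces. The covariate $X_0$ is always observed, may affect every indicator, and may be constant. For $j\in[K]=\{1,\dots,K\}$, let $R_j=1$ when $X_j$ is observed. The *pattern* is $M=\{j:R_j=0\}$, and the observed data are $O=(M,X_0,X_{[K]\setminus M})$. An mDAG $\mathcal G$ is specified by
$$A_j=\{i\in[K]:X_i\to R_j\},\qquad B_j=\{i\in[K]:R_i\to R_j\},$$
where the edges among indicators are acyclic. For $D\subseteq[K]$, let $\partial D=\{j\notin D:B_j\cap D\ne\emptyset\}$.

Fix $\sigma>0$ and $\tau\ge0$ with $\sigma<1-\tau$, and put $b=\sigma^{-K}$. A *score table* $u$ has an entry $u_{j,s}\in[\sigma,1-\tau]$ for each $j$ and each $s\subseteq B_j$. This entry is the probability that $R_j=1$ when $s$ is the set of its indicator parents equal to zero. Write $u_j=(u_{j,s})_s$, and let $\Theta$ be the cube of all tables. Pattern probabilities are
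$$g(M;u)=\prod_{j}g_j(M;u),\qquad g_j(M;u)=\begin{cases}u_{j,M\cap B_j},&j\notin M,\\ 1-u_{j,M\cap B_j},&j\in M.\end{cases}$$
In particular $g(\emptyset;u)\ge1/b$. The case $\tau=0$, which we call *one-sided positivity*, corresponds to the assumption stated in GN. We call $\tau>0$ *two-sided positivity*.

A *mechanism* is a measurable map $x\mapsto\pi(x)\in\Theta$ such that $\pi_j$ depends only on $(x_0,x_{A_j})$. A law in the model is a pair $(p,\pi)$, where the target law $p$ of $X$ is unrestricted and $M\mid X\sim g(\cdot\,;\pi(X))$. We write $P$ and $P'$ for the observed data laws of $(p,\pi)$ and $(p',\pi')$.

Let $F:\Theta\to\mathbb R^d$ be continuous and nonconstant, and let $\ell(u,v)=|F(u)-F(v)|$. We call $F$ *identified* if, on every state space, $P=P'$ implies $F(\pi(X))=F(\pi'(X))$ almost surely. The null sets are unambiguous, because $P=P'$ gives $g(\emptyset;\pi)\,dp=g(\emptyset;\pi')\,dp'$. By the same identity, the definition covers all three usual questions.

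| Object | Choice of $F(u)$ |
|---|---|
| Score of $R_k$ with the indicators in $S$ set to one | $(u_{k,s})_{s\cap S=\emptyset}$ |
| Target law | $g(\emptyset;u)$ |
| Full law | $(g(M;u))_M$ |

Conditioning on $X_0$ shows that allowing this covariate does not change which $F$ are identified.

With $h^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$, define the *modulus*
$$\omega(t)=\sup\Big\{\int\ell(\pi,\pi')\,d(p\wedge p')\;:\;h(P,P')\le t\Big\}.\tag{1}$$
The supremum is over all state spaces and all pairs of laws on them, and $p\wedge p'$ is the minimum of the two measures. Thus $\omega$ depends only on $(\mathcal G,F,\sigma,\tau)$.

## 3 Building Blocks for Identification by Weighting

### 3.1 Visible scores and weighting rules

Call $j$ *visible* in pattern $M$ if $A_j\cap M=\emptyset$. On such a row, $\pi_j(X)$ can be computed for any candidate mechanism $\pi$.

A *weighting rule* is a function $\psi(M;u,v)$, continuous in $(u,v)\in\Theta^2$, with two properties.

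- **Visibility.** It depends on $(u,v)$ only through the pairs $(u_j,v_j)$ with $j$ visible in $M$.
- **Unbiasedness at $u$.** It satisfies $\sum_Mg(M;u)\psi(M;u,v)=0$.

The table $u$ is a candidate, and $v$ is a competitor that supplies the instruments. Every score is visible on a complete case. Hence the values $f_M=\psi(M;\cdot)$ for $M\ne\emptyset$ are subject only to visibility and continuity, and they determine the inverse-weighted complete-case term
$$\psi(\emptyset;u,v)=-\frac{\sum_{M\ne\emptyset}g(M;u)f_M}{g(\emptyset;u)}.\tag{2}$$
For any mechanisms $\pi,\pi'$, the variable $\psi(M;\pi(X),\pi'(X))$ is a function of $O$. It has mean zero under $(p,\pi)$ for every $p$. We write $E_v\psi=\sum_Mg(M;v)\psi(M;u,v)$ for its mean under the competitor.

**Example 1** (A simple rule). Suppose the only edges are $X_2\to R_1$ and $X_1\to R_2$. For $\varepsilon>0$, the function $\psi=(v_1-u_1)R_2(R_1-u_1)/(4\varepsilon\sigma)$ is a weighting rule, and
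$$E_v\psi\ge(v_1-u_1)^2/(4\varepsilon)\ge|v_1-u_1|-\varepsilon.$$
Its mean therefore detects an error in the first score, whatever the law of $X$.

### 3.2 Two limitations of intervention trees

In GN, a tree for $R_k$ specifies a set $\mathcal T_k$ of indicators to be set to one, each with its own subtree. In our notation, their selection sets are
$$\widetilde{\mathcal S}_k=A_k\cup\bigcup_{j\in\mathcal T_k}(A_j\cup\mathcal S_j^r),\qquad \mathcal S_k^r=\widetilde{\mathcal S}_k\cap B_k.$$
Their criterion, read as d-separation, requires that $\widetilde{\mathcal S}_k$ contain neither $k$ nor any descendant of $k$ once the edges into $\mathcal T_k$ are removed. The subtrees must satisfy the same condition. Their Theorem 1 then asserts identification of $u_{k,s}$ for $s\cap\mathcal S_k^r=\emptyset$.

**Example 2** (Weighting without a tree). Let $\tau>0$, with edges $R_1\to R_2$, $R_1\to R_3$, $X_3\to R_1$, $X_1\to R_2$ and $X_2\to R_3$. A tree for $R_1$ must intervene on $R_3$, which selects on $R_2$. It must then intervene on $R_2$, which selects on $R_1$. So no tree satisfies the criterion.

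However, $\pi_{2,\emptyset}$, $\pi_{3,\emptyset}$ and $\pi_{3,\{1\}}$ are ordinary regressions on rows where their arguments are observed. Moreover,
$$E\{(1-R_1)R_3\mid X\}=(1-\pi_1)\pi_{3,\{1\}},\qquad E\Big\{\frac{R_1R_2R_3\,\pi_{3,\{1\}}}{\pi_{2,\emptyset}\pi_{3,\emptyset}}\,\Big|\,X\Big\}=\pi_1\pi_{3,\{1\}}.$$
Averaging both given $X_3$ and taking the ratio identifies $\pi_1(X_3)$, and hence the target law.

**Example 3** (A tree without identification). Figure 1(b) of GN has $R_4\to R_3\to R_2\to R_1$, with $A_4=\{1,2\}$, $A_3=\{4\}$, $A_2=\{1\}$ and $A_1=\{4\}$. The tree with $\mathcal T_4=\{2\}$ and $\mathcal T_2=\{1\}$ satisfies their criterion. It learns the score of $R_1$ at $R_2=0$ from rows with $R_4=1$.

One-sided positivity allows the event $\{R_2=0,R_4=1\}$ to have probability zero. No other formula repairs this: by Theorem 4(ii), neither $\pi_4$ nor the target law is identified in this graph when $\tau=0$.

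## 4 Identification Criteria

### 4.1 A necessary and sufficient criterion

We say that $F$ satisfies the *weighting criterion* if, for every $\varepsilon>0$, there is a weighting rule $\psi_\varepsilon$ with
$$E_v\psi_\varepsilon\ \ge\ \ell(u,v)-\varepsilon\qquad\text{for all }(u,v)\in\Theta^2.\tag{3}$$
This is an inequality on a finite-dimensional cube. It involves neither a target law nor a state space. By uniform approximation, the functions $f_M$ in (2) may be taken to be polynomials.

**Theorem 1** (Completeness of weighting). *For every mDAG, every $F$, and either form of positivity, the following are equivalent.*

*(a) $F$ is identified.*

*(b) $F$ satisfies the weighting criterion.*

*(c) $\omega(t)\to0$ as $t\downarrow0$.*

*Whether or not these hold, for every $t>0$ we have $\omega(t)>0$, and there is a weighting rule with $|\psi|\le1/4$ such that*
$$E_v(\psi-2\psi^2)\ \ge\ \frac{t^2}{16b}\Big\{\frac{\ell(u,v)}{b^2\omega(t)}-2\Big\}\qquad\text{on }\Theta^2.\tag{4}$$

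The implication from (a) to (c) rules out one kind of ill-posedness. If a graph identifies $F$, then no choice of increasingly rich state spaces or irregular target laws can keep $F$ a fixed distance apart while the observed data laws converge. Inequality (4) says that a single rule detects every discrepancy larger than a constant multiple of $\omega(t)$.

**Corollary 2** (Observed-data representation). *Suppose $F$ is identified, and let $\psi_\varepsilon$ satisfy (3). Consider the equations, in an unknown mechanism $\tilde\pi$,*
$$E_P\,\psi_\varepsilon\{M;\tilde\pi(X),\pi^\circ(X)\}=0\qquad\text{for all }\varepsilon>0\text{ and all mechanisms }\pi^\circ.$$
*The true mechanism $\pi$ is a solution, and every solution has $F(\tilde\pi)=F(\pi)$ almost surely. For $F=g(\emptyset;\cdot)$, every solution gives*
$$p(dx)=P(dx,M=\emptyset)\big/g(\emptyset;\tilde\pi(x)).$$

### 4.2 Combining trees and odds ratios

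Theorem 1 does not display the weights. For $\tau>0$ we now give a graphical rule that does. It replaces the single root of a tree by a block of indicators.

Let $L,H,Z\subseteq[K]$ be disjoint, and put $D=H\cup Z$. The indicators in $L$ are held at zero, the scores of $H$ are sought, and the indicators in $Z$ are summed out. The *block rule* has three conditions.

- **(B1)** No indicator edge goes from $D$ to $L$ or from $Z$ to $H$.
- **(B2)** For $j\in H$, both $A_j\cap(L\cup Z)$ and $A_j\cap H\cap(B_j\cup\{j\})$ are empty.
- **(B3)** For $j\in\partial D$, we have $A_j\cap(L\cup D)=\emptyset$, and the entries $u_{j,(L\cup J)\cap B_j}$, $J\subseteq D$, have already been derived.

When they hold, the entries $u_{j,(L\cup J)\cap B_j}$ with $j\in H$ and $J\subseteq H$ are declared *derived*.

The resulting formulas have a common form. A *balancing chain* consists of positive continuous functions $\eta_1,\dots,\eta_m$ on $\Theta$, sets $S_r\subseteq[K]$, and pattern weights $U_r,V_r$, with the following properties.

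- The function $\eta_r$ depends only on the $u_j$ with $A_j\subseteq S_r$.
- On a pattern $M$, each of $U_r,V_r$ is a sum of monomials, with integer exponents, in those $\eta_{r'}$ with $r'<r$ and $S_{r'}\cap M=\emptyset$.
- Both weights vanish when $S_r\cap M\ne\emptyset$, and $V_r$ is not identically zero.
- For all $u$, $\sum_Mg(M;u)(U_r-\eta_rV_r)=0$.

Evaluated at the true mechanism, a chain gives the recursive observed-data formulas
$$\eta_r=\frac{E(U_r\mid X_0,X_{S_r},R_{S_r}=1)}{E(V_r\mid X_0,X_{S_r},R_{S_r}=1)}.\tag{5}$$

**Theorem 3** (Block identification). *Let $\tau>0$.*

*(i) The derived entries belong to a balancing chain, with the weights given in (8) and (9) below. Every member of a balancing chain is identified by (5) and has modulus $\omega(t)\le Ct$.*

*(ii) Every entry covered by a tree satisfying the criterion of GN is derived, using blocks with $|H|=1$.*

*(iii) If $\mathcal G$ has no edge $X_j\to R_j$ and no colluder $X_i\to R_j\leftarrow R_i$, then every entry is derived.*

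**Example 4** (Neither earlier criterion applies). Take $R_3\to R_2\to R_1$ and $R_3\to R_4\to R_5$, with $A_1=A_4=\{3\}$, $A_2=\{1\}$, $A_3=\{1,5\}$ and $A_5=\emptyset$. A tree for $R_3$ must intervene on $R_1$ or $R_2$, and either choice selects on $R_3$. The criterion of Nabi et al. (2020) fails because of the colluder at $R_4$.

The block rule first derives both entries of $u_5$, using $H=\{5\}$ with $L=\emptyset$ and with $L=\{4\}$. It then derives $u_{4,\emptyset}$ from $(L,H,Z)=(\emptyset,\{4\},\{5\})$. Finally, $(\emptyset,\{1,2,3\},\{4\})$ gives $u_1,u_2,u_3$. Hence the target law is identified.

### 4.3 One-sided positivity

Example 3 suggests using each score only on rows from which it was learned. Call $D$ *rooted at $k$* if $k\in D$ and every member can be reached from $k$ by indicator edges within $D$. Call $D$ *self-hiding* if $A_j\cap D\ne\emptyset$ for every $j\in D$.

*Peeling at $k$* starts with $D$ equal to $k$ and its descendants, and repeats the following steps.

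1. Choose $j\in D$ with $A_j\cap D=\emptyset$. If there is none, report failure.
2. Learn $\pi_j$ by regressing $R_j$ on $(X_0,X_{A_j},R_{B_j})$ with weights
$$W_D=\mathbb I(M\subseteq D)\prod_{i\in\partial D}\pi_{i,M\cap B_i}^{-1}.$$
3. If $j=k$, report success. Otherwise delete $j$ from $D$, together with all members that are no longer reachable from $k$.

This takes polynomial time. It succeeds exactly when no self-hiding set is rooted at $k$. Indeed, a failed run ends at such a set, and no member of such a set can ever be deleted.

**Theorem 4** (One-sided positivity). *Let $\tau=0$.*

*(i) If peeling at $k$ succeeds, then $u_{k,\emptyset}$ is identified and has modulus $\omega(t)\le Ct$.*

*(ii) If the vertices of a directed indicator path starting at $k$ form a self-hiding set, then neither $u_{k,\emptyset}$ nor the target law is identified.*

*(iii) Suppose any two indicators with a common indicator parent are adjacent. Then $u_{k,\emptyset}$ is identified if and only if peeling at $k$ succeeds. The target law is identified if and only if peeling succeeds at every $k$.*

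Part (iii) places no condition on the sets $A_j$. It covers longitudinal studies in which each indicator depends on the preceding $q$ indicators, for any $q$.

Part (ii) is related to the self-censoring paths that Tikka and Karvanen (2024) found under monotone missingness. There, nonresponse at a parent forces nonresponse at its child, which GN's positivity assumption excludes. Here response forces response, which it allows.

## 5 Estimation Procedure

Let $O_1,\dots,O_n$ be independent draws from $P$, with empirical mean $P_n$.

### 5.1 Estimation of propensity scores

Let $\Pi$ be a set of at most $N$ candidate mechanisms, where $N\ge2$. It may be a net of a nonparametric class, or a list of fits from a separate sample. Put $t=\sqrt{(\log N)/n}$, take $\psi$ from (4), and define
$$T(\tilde\pi,\pi^\circ)=nP_n\log\big[1+\psi\{M;\tilde\pi(X),\pi^\circ(X)\}\big],\qquad \hat\pi\in\arg\min_{\tilde\pi\in\Pi}\max_{\pi^\circ\in\Pi}T(\tilde\pi,\pi^\circ).$$
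The estimator selects the candidate against which the weighting equations provide the least evidence. It fits no model for the target law.

**Theorem 5** (Minimax optimality of weighting). *The following hold for every mDAG, $F$, $n$ and $N$.*

*(i) For every state space, every $\Pi$, every $\pi\in\Pi$ and every $p$,*
$$E\int|F(\hat\pi)-F(\pi)|\,dp\ \le\ 114\,b^3\,\omega(t).$$

*(ii) There are a state space and a set $\Pi$ with $|\Pi|\le N$ such that every estimator $\hat F$ satisfies*
$$\sup_{p,\ \pi\in\Pi}E\int|\hat F-F(\pi)|\,dp\ \ge\ \omega(t)/64.$$

*(iii) Suppose $\tau>0$ and $F$ is Lipschitz. There are $c,C>0$, depending only on $(\mathcal G,F,\sigma,\tau)$, such that the risk in (i) is at most $C\{\omega(t)+t\}$ whenever $\pi$ is within $ct$ of $\Pi$ in supremum norm.*

For example, suppose each score lies in a $\beta$-Hölder ball on $[0,1]^q$. The standard entropy bound for such balls allows $t\asymp n^{-\beta/(2\beta+q)}$ in (iii). By Theorem 1, the estimator is then uniformly consistent in every graph that identifies $F$, with no assumption on $p$. For the entries in Theorem 3, its rate is $n^{-\beta/(2\beta+q)}$.

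### 5.2 Inference for functionals of the target law

Let $\theta=E\varphi(X)$ with $\varphi$ bounded, and let $U_0=\mathbb I(M=\emptyset)\varphi(X)/\prod_j\pi_{j,\emptyset}$. Under Theorem 5(i) with $F=g(\emptyset;\cdot)$, the average $P_nU_0$ evaluated at $\hat\pi$ has error $O_P\{\omega(t)+t\}$. This follows from Hoeffding's inequality and a union bound over $\Pi$.

A balancing chain permits a bias correction. Suppose $\tau>0$ and the chain contains every $u_{j,\emptyset}$. Regard $\eta_r$ and $\lambda_r$ as functions of $(X_0,X_{S_r})$, and put
$$e_r=U_r-\eta_rV_r,\qquad \Phi(\eta,\lambda)=U_0+\sum_r\lambda_re_r.$$
The true multipliers are defined for $r=m,\dots,1$ by the observed-data regressions
$$\lambda_r=\frac{E\{\partial_{\eta_r}(U_0+\sum_{r'>r}\lambda_{r'}e_{r'})\mid X_0,X_{S_r},R_{S_r}=1\}}{E(V_r\mid X_0,X_{S_r},R_{S_r}=1)},\tag{6}$$
where the derivative holds $\lambda$ fixed. Let $\hat\theta$ be the average of $\Phi(\hat\eta,\hat\lambda)$, cross-fitted over a fixed number of folds as in Chernozhukov et al. (2018). Norms below are in $L^2(p)$.

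**Theorem 6** (Asymptotic normality). *Suppose $\hat\eta$, $1/\hat\eta$ and $\hat\lambda$ are uniformly bounded, $\hat\eta>0$, and both estimates are consistent. If*
$$\|\hat\eta-\eta\|\,\big(\|\hat\eta-\eta\|+\|\hat\lambda-\lambda\|\big)=o_P(n^{-1/2}),$$
*then $\sqrt n(\hat\theta-\theta)\rightsquigarrow N\{0,\operatorname{Var}\Phi(\eta,\lambda)\}$.*

By Theorem 3, this covers every graph whose target law is identified by trees or by the criterion of Nabi et al. (2020), as well as Example 4. Malinsky et al. (2022) developed influence function estimators for the no self-censoring model, which excludes colluders.

## 6 Discussion

With an unrestricted target law, no identification argument reaches a graph that weighting cannot. In the worst case over candidate sets of a given size, no estimator of the scores improves on weighting by more than a constant factor.

These conclusions have limits. The weighting criterion is an exact analytic characterization, but we do not give a terminating procedure that decides it for every graph. We also do not compute $\omega$ in general, or claim that it is linear in every identified graph. The constants are exponential in $K$, and Theorem 6 does not assert efficiency.

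Identification is understood over all state spaces and all target laws, including singular ones. A graph that fails the criterion may still be identified for specified alphabets or under further assumptions on $p$. The modulus, however, is already approached by strictly positive laws on finite alphabets (Appendix A.2).

## References

Bhattacharya, R., Nabi, R., Shpitser, I. and Robins, J. M. (2019). Identification in missing data models represented by directed acyclic graphs. *UAI*.

Birgé, L. (1983). Approximation dans les espaces métriques et théorie de l'estimation. *Z. Wahrsch. Verw. Gebiete* 65.

Chernozhukov, V. et al. (2018). Double/debiased machine learning for treatment and structural parameters. *Econometrics Journal* 21.

Donoho, D. L. and Liu, R. C. (1991). Geometrizing rates of convergence, II. *Annals of Statistics* 19.

Guo, A. and Nabi, R. (2026). Weighting-based identification and estimation in graphical models of missing data. arXiv:2602.10969.

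Ibinson, B., Linden, N. and Winter, A. (2007). All inequalities for the relative entropy. *Communications in Mathematical Physics* 269.

Juditsky, A. and Nemirovski, A. (2009). Nonparametric estimation by convex programming. *Annals of Statistics* 37.

Karvanen, J. (2026). Proving nonidentifiability in causal inference and missing data problems by extending elementary constructions. arXiv:2612.11242.

Le Cam, L. (1973). Convergence of estimates under dimensionality restrictions. *Annals of Statistics* 1.

Malinsky, D., Shpitser, I. and Tchetgen Tchetgen, E. J. (2022). Semiparametric inference for nonmonotone missing-not-at-random data: the no self-censoring model. *JASA* 117.

Mohan, K., Pearl, J. and Tian, J. (2013). Graphical models for inference with missing data. *NeurIPS*.

Nabi, R. and Bhattacharya, R. (2023). On testability and goodness of fit tests in missing data models. *UAI*.

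Nabi, R., Bhattacharya, R. and Shpitser, I. (2020). Full law identification in graphical models of missing data: completeness results. *ICML*.

Robins, J. M., Rotnitzky, A. and Zhao, L. P. (1994). Estimation of regression coefficients when some regressors are not always observed. *JASA* 89.

Rosenbaum, P. R. and Rubin, D. B. (1983). The central role of the propensity score in observational studies for causal effects. *Biometrika* 70.

Rotnitzky, A. and Robins, J. M. (1997). Analysis of semi-parametric regression models with non-ignorable non-response. *Statistics in Medicine* 16.

Saki, A. and Faghihi, U. (2026). The permutation model for finite missing-data tables. arXiv:2612.04829.

Shpitser, I., Mohan, K. and Pearl, J. (2015). Missing data as a causal and probabilistic problem. *UAI*.

Sion, M. (1958). On general minimax theorems. *Pacific Journal of Mathematics* 8.

Tian, J. (2017). Recovering probability distributions from missing data. *ACML*.

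Tikka, S. and Karvanen, J. (2024). Monotone missing data: a blessing and a curse. arXiv:2411.03848.

## Appendix A: Proofs

### A.1 Two constructions

Write $y=(u,v)\in\Theta^2$ and $y_j=(u_j,v_j)$. Let $y[M]$ collect the $y_j$ with $j$ visible in $M$. For probability measures $\mu,\mu'$ on $\Theta^2$, define two laws of $(M,Y[M])$:

- under $Q$, $Y\sim\mu$ and $M\mid Y\sim g(\cdot\,;u)$;
- under $Q'$, $Y\sim\mu'$ and $M\mid Y\sim g(\cdot\,;v)$.

Any pair of laws in the model gives such $\mu,\mu'$, namely the laws of $Y=(\pi(X),\pi'(X))$ under $p$ and $p'$. Since $(M,Y[M])$ is a function of $O$, we then have $h(Q,Q')\le h(P,P')$. The first lemma is a converse.

**Lemma A1** (Realization). *For any $\mu,\mu'$ there are laws $(p,\pi)$ and $(p',\pi')$ in the model such that $Y=(\pi(X),\pi'(X))$ has law $\mu$ under $p$ and $\mu'$ under $p'$, and*
$$h(P,P')=h(Q,Q'),\qquad \int\ell(\pi,\pi')\,d(p\wedge p')=\int\ell\,d(\mu\wedge\mu').$$

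*Proof.* Embed the range of $y_j$ in a power of the compact group $\mathbb R/2\mathbb Z$. Given $Y=y$, and independently for each $j$ with $A_j\ne\emptyset$, draw shares $(\chi_{ji})_{i\in A_j}$ uniformly subject to $\sum_i\chi_{ji}=y_j$. Put
$$X_i=(\chi_{ji})_{j:\,i\in A_j}\quad(i\in[K]),\qquad X_0=(y_j)_{j:\,A_j=\emptyset}.$$
Let $p$ and $p'$ be the laws of $X$ when $Y\sim\mu$ and $Y\sim\mu'$.

Each $y_j$ can be decoded from $(X_0,X_{A_j})$. Define $(\pi_j,\pi_j')$ to be this decoder, assigning a fixed admissible value when its output is out of range. Then $\pi$ and $\pi'$ are mechanisms of $\mathcal G$. The variable $Y$ is a function of $X$, and the conditional law of $X$ given $Y$ is common to $p$ and $p'$. This proves the second identity.

Any proper subfamily of the shares of $y_j$ is uniform, whatever the value of $y_j$. Hence, for each fixed pattern $M$, the conditional law of $(X_0,X_{[K]\setminus M})$ given $Y$ depends only on $Y[M]$. Also, the pattern is independent of $X$ given $Y$ under both laws. So one Markov kernel sends $Q$ to $P$ and $Q'$ to $P'$, and $h(P,P')\le h(Q,Q')$. The reverse inequality was noted above. ∎

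**Lemma A2** (Dilution). *For $t>0$ and any two laws in the model,*
$$\int\ell(\pi,\pi')\,d(p\wedge p')\le\omega(t)\max\{1,h^2(P,P')/t^2\}.$$
*Consequently $\omega(t)>0$ and $\omega(t)\le4\omega(t/2)$.*

*Proof.* Only the case $h=h(P,P')>t$ needs an argument. Append to $X_0$ a Bernoulli label with mean $t^2/h^2$. When the label is one, use the given pair of laws. When it is zero, use $(p,\pi)$ for both. This multiplies both the squared Hellinger distance and the integral by $t^2/h^2$, and (1) gives the inequality.

Applying it to two constant mechanisms with different values of $F$ gives $\omega(t)>0$. Applying it at $t/2$ to pairs with $h\le t$ gives the last claim. ∎

### A.2 Proofs of Theorem 1 and Corollary 2

**Inequality (4).** Let $\mathcal F$ be the convex set of families $f=(f_M)_{M\ne\emptyset}$ in which $f_M$ is a continuous function of $y[M]$ with $|f_M|\le1/(4b)$. By (2), each $f\in\mathcal F$ defines a rule with $|\psi|\le1/4$. Put
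$$\rho=\frac{g(\emptyset;v)}{g(\emptyset;u)}\in[1/b,b],\qquad a_M=g(M;v),\qquad a'_M=\rho\,g(M;u).$$
Then $a_\emptyset=a'_\emptyset$ and $E_v\psi=\sum_{M\ne\emptyset}f_M(a_M-a'_M)$. The Cauchy–Schwarz inequality in (2) gives
$$g(\emptyset;v)\psi(\emptyset;u,v)^2\le b\sum_{M\ne\emptyset}f_M^2a'_M.$$
Therefore
$$E_v(\psi-2\psi^2)\ge\Gamma_f(y):=\sum_{M\ne\emptyset}\big\{f_M(a_M-a'_M)-2bf_M^2(a_M+a'_M)\big\}.$$

Fix a probability measure $\mu'$ on $\Theta^2$. Let $z=\int\rho\,d\mu'$ and $d\mu=\rho\,d\mu'/z$, so that $\mu\wedge\mu'\ge\mu'/b^2$. Let $\alpha_M$ and $\alpha'_M$ be the images of $a_M\,d\mu'$ and $a'_M\,d\mu'$ under $y\mapsto y[M]$. These are the pattern-$M$ components of $Q'$ and $zQ$, respectively, and they agree for $M=\emptyset$.

The measurable choice
$$f_M=\frac1{4b}\,\frac{d(\alpha_M-\alpha'_M)}{d(\alpha_M+\alpha'_M)}$$
can be approximated in $L^2(\alpha_M+\alpha'_M)$ by continuous functions bounded by $1/(4b)$. Hence
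$$\sup_{f\in\mathcal F}\int\Gamma_f\,d\mu'\ \ge\ \frac1{8b}\sum_M\int\frac{(d\alpha_M-d\alpha'_M)^2}{d\alpha_M+d\alpha'_M}\ \ge\ \frac1{8b}\int\big(\sqrt{dQ'}-\sqrt{z\,dQ}\big)^2.$$
With $a=\int\sqrt{dQ\,dQ'}\in[0,1]$, the last integral equals
$$1+z-2a\sqrt z\ \ge\ 1-a^2\ \ge\ 1-a=h^2(Q,Q')/2.$$

Now realize $(\mu,\mu')$ by Lemma A1 and apply Lemma A2. This gives
$$b^{-2}\int\ell\,d\mu'\le\omega(t)\{1+h^2(Q,Q')/t^2\}.$$
With $\kappa=t^2/(16b)$, we have shown that for every $\mu'$,
$$\sup_{f\in\mathcal F}\int\Big[\Gamma_f-\kappa\Big\{\frac{\ell}{b^2\omega(t)}-1\Big\}\Big]d\mu'\ \ge\ 0.\tag{7}$$

The minimax theorem of Sion (1958) allows the supremum and infimum of a separately continuous concave–convex function to be exchanged, provided both domains are convex and one is compact. The integral in (7) is concave and continuous in $f$ for the supremum norm. It is linear and weakly continuous in $\mu'$, and the probability measures on $\Theta^2$ are weakly compact. So some $f\in\mathcal F$ makes the integral at least $-\kappa$ for every $\mu'$. Taking point masses gives (4).

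**(c) implies (b).** Choose $t$ with $2b^2\omega(t)\le\varepsilon$. Multiplying the rule in (4) by $b^2\omega(t)/\kappa$ gives (3).

**(b) implies (a).** The function $\psi_\varepsilon(M;\pi(X),\pi'(X))$ of $O$ has mean zero under $P$. Under $P'$ its mean is at least $\int\ell(\pi,\pi')\,dp'-\varepsilon$. If $P=P'$, letting $\varepsilon\downarrow0$ shows that $\ell(\pi,\pi')=0$ almost surely.

**(a) implies (c).** Suppose (c) fails. Then there are $\varepsilon>0$ and pairs of laws, possibly on different state spaces, with $h(P_m,P'_m)\to0$ and $\int\ell(\pi_m,\pi'_m)\,dp_m\ge\varepsilon$.

The induced measures $\mu_m,\mu'_m$ all live on the compact cube $\Theta^2$. Along a subsequence they converge weakly to some $\mu,\mu'$. Since $g$ and $\ell$ are continuous, $Q_m\to Q$ and $Q'_m\to Q'$ weakly, and $\int\ell\,d\mu\ge\varepsilon$. Since $h(Q_m,Q'_m)\to0$, we have $Q=Q'$. Lemma A1 now gives two laws with $P=P'$ and $\int\ell(\pi,\pi')\,dp\ge\varepsilon$. So (a) fails. ∎

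**Corollary 2.** Unbiasedness shows that $\pi$ is a solution. For any solution $\tilde\pi$, take $\pi^\circ=\pi$. Then (3) gives $\int\ell(\tilde\pi,\pi)\,dp\le\varepsilon$ for every $\varepsilon$. The formula for $p$ follows from $P(dx,M=\emptyset)=g(\emptyset;\pi(x))p(dx)$. ∎

**Finite alphabets.** For $t'>t$, the supremum in (1) at $t'$, restricted to strictly positive full laws on finite alphabets, is at least $\omega(t)$.

To see this, pass from a pair of laws to $(\mu,\mu')$. This does not increase the Hellinger distance or decrease the integral in (1). Round the coordinates of $Y$ to a fine grid of admissible values below one. The new $Q,Q'$ are close in total variation to the images of the old ones under rounding, and the integral decreases by an arbitrarily small amount at most. Apply the construction of Lemma A1 with finite cyclic groups, and mix both target laws with a small multiple of the uniform law.

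### A.3 Proof of Theorem 3

**Construction of the chain.** We argue by induction on applications of the block rule. Assume each previously derived $u_{j,s}$ is in the chain with set $S=A_j$. For $J\subseteq H$, define
$$W_J=\mathbb I(L\cup J\subseteq M\subseteq L\cup J\cup Z)\prod_{j\in\partial D}u_{j,M\cap B_j}^{-1},\qquad G(J)=\prod_{j\in H}g_j(L\cup J;u).$$
By (B3), the entries in $W_J$ are already in the chain and are visible wherever $W_J\ne0$.

Consider the factors in $\sum_Mg(M;u)W_J$.

- The factors indexed by $\partial D$ cancel, since $\partial D\cap L=\emptyset$ by (B1).
- The factors outside $D\cup\partial D$ equal $g_j(L;u)$.
- The factors indexed by $H$ do not depend on $R_Z$, again by (B1).
- The factors indexed by $Z$ sum to one, in reverse topological order.

Thus $\sum_Mg(M;u)W_J=c(u)G(J)$, where $c(u)$ does not depend on $J$.

Following the odds ratio argument of Nabi et al. (2020), define for nonempty $J\subseteq H$
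$$\eta_J=\prod_{J'\subseteq J}G(J')^{(-1)^{|J\setminus J'|}},\qquad\text{so that}\qquad \frac{G(J)}{G(\emptyset)}=\prod_{\emptyset\ne J'\subseteq J}\eta_{J'}.$$
The factor $g_j$ cancels from $\eta_J$ unless $J\subseteq B_j\cup\{j\}$. In that case (B2) gives $A_j\subseteq S_J:=[K]\setminus(L\cup Z\cup J)$. We may therefore append the $\eta_J$ in order of increasing $|J|$, with sets $S_J$ and weights
$$U=W_J,\qquad V=W_\emptyset\prod_{\emptyset\ne J'\subsetneq J}\eta_{J'}.\tag{8}$$
Both weights vanish unless $M\cap S_J=\emptyset$. On the support of $W_\emptyset$, $M$ is disjoint from every $S_{J'}$. The means of $U$ and $\eta_JV$ both equal $c(u)G(J)$.

Next fix $j\in H$ and $s=(L\cup J_0)\cap B_j$ with $J_0\subseteq H$. Let $\mathcal J=\{J\subseteq H:(L\cup J)\cap B_j=s\}$. Append $u_{j,s}$, with set $A_j$ and weights
$$U=\mathbb I(M=\emptyset)\sum_{J\in\mathcal J,\ j\notin J}\frac{G(J)}{G(\emptyset)},\qquad V=\mathbb I(M=\emptyset)\sum_{J\in\mathcal J}\frac{G(J)}{G(\emptyset)}.\tag{9}$$
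Each ratio is a monomial in the $\eta_{J'}$. Since $G$ is a DAG distribution on $R_H$, we have $U=u_{j,s}V$, as required.

The numerators $U$ in (8) and (9) are bounded in terms of $\sigma$ and $K$ alone. Formula (5) therefore remains valid for this chain when the scores are merely less than one.

**Stability.** In any balancing chain, $E(U_r-\eta_rV_r\mid X)=0$. Because $\tau>0$, all quantities are bounded and $E(V_r\mid X)\ge c>0$. This gives (5).

For two laws, use primes for evaluation at $\pi'$. Put $\Delta_r=\int|\eta_r-\eta'_r|\,dp$ and $\xi=\operatorname{sign}(\eta_r-\eta'_r)$. The variable $\xi(U'_r-\eta'_rV'_r)$ is a bounded function of $O$ with $P'$-mean zero. Its $P$-mean is therefore at most $C\|P-P'\|_1$.

The weights are Lipschitz in the earlier $\eta$'s, so replacing $U'_r,V'_r$ by $U_r,V_r$ changes this mean by at most $C\sum_{r'<r}\Delta_{r'}$. After that replacement the mean is $E(|\eta_r-\eta'_r|V_r)\ge c\Delta_r$. Induction gives
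$$\Delta_r\le C'\|P-P'\|_1\le2C'h(P,P'),$$
which proves (i).

**Parts (ii) and (iii).** For (ii), use induction on the depth of the tree. Given $s\subseteq B_k\setminus\mathcal S_k^r$, take $L=s$ and $H=\{k\}$. Let $Z$ consist of the proper descendants of $k$ after the edges into $\mathcal T_k$ are removed.

Acyclicity gives (B1), and $\partial D\subseteq\mathcal T_k$. The tree criterion and the choice of $s$ give $\widetilde{\mathcal S}_k\cap(L\cup D)=\emptyset$. Since $A_k\subseteq\widetilde{\mathcal S}_k$, (B2) holds. For $j\in\partial D$ we have $A_j\cup\mathcal S_j^r\subseteq\widetilde{\mathcal S}_k$, so the induction hypothesis gives (B3).

For (iii), take $H=[K]$ and $L=Z=\emptyset$. ∎

### A.4 Proof of Theorem 4

**(i)** Let $D(j)$ be the current set when $j$ is chosen. Every $i\in\partial D(j)$ was itself chosen at an earlier step. Indeed, $i$ is a descendant of $k$ and so was initially present. It cannot have been deleted as unreachable, because one of its parents is still in $D(j)$. It follows that $D(j)\subseteq D(i)$ and $A_i\cap D(j)=\emptyset$.

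Write $D=D(j)$, and abbreviate $\pi_{i,M\cap B_i}(X)$ to $\pi_i$. For $M\subseteq D$,
$$g(M;\pi)W_D=\prod_{i\notin D\cup\partial D}\pi_{i,\emptyset}\ \prod_{i\in D}g_i(M;\pi).$$
The first product does not depend on $M$, and the second is a DAG distribution on $R_D$. Hence $E\{W_D\xi(R_j-\pi_j)\}=0$ for every bounded function $\xi$ of $(X,R_{B_j})$. This justifies the weighted regression.

For a second law, put
$$\Delta_j=E\{\mathbb I(M\subseteq D(j))|\pi_j-\pi'_j|\},\qquad \xi=\operatorname{sign}(\pi_j-\pi'_j).$$
The variable $W'_D\xi(R_j-\pi'_j)$ is a function of $O$, is bounded by $b$, and has $P'$-mean zero. Also
$$|W_D-W'_D|\le b\,\mathbb I(M\subseteq D)\sum_{i\in\partial D}|\pi_i-\pi'_i|.$$
Using $D\subseteq D(i)$, we obtain
$$\Delta_j\le E(W_D|\pi_j-\pi'_j|)=E\{W_D\xi(R_j-\pi'_j)\}\le b\|P-P'\|_1+b\sum_{i\in\partial D}\Delta_i.$$
Induction gives $\Delta_k\le C\|P-P'\|_1$. Restricting to complete cases gives $\int|\pi_{k,\emptyset}-\pi'_{k,\emptyset}|\,dp\le b\Delta_k$.

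**(ii)** Let the path be $k=j_1\to\dots\to j_m$, and put $M_i=\{j_1,\dots,j_i\}$, with $M_0=\emptyset$. Set every variable on the path equal to one sign $\zeta\in\{-1,1\}$, and make all other variables constant. For $e=\pm1$ and small $\gamma>0$, define a law supported on these patterns by
$$\Pr_e(\zeta,M_i)\ \propto\ \begin{cases}\gamma^i,&0\le i<m,\\ \gamma^m(1+e\zeta/2),&i=m.\end{cases}$$
The normalizing constant does not depend on $e$.

This law is generated by a mechanism of $\mathcal G$. Indicators off the path have score one. For $i>1$, the score of $R_{j_i}$ is one when $R_{j_{i-1}}=1$. In the remaining cases it is $\Pr_e(M=M_{i-1}\mid\zeta,M\supseteq M_{i-1})$. This may depend on $\zeta$ because $A_{j_i}$ meets the path, and it exceeds $\sigma$ when $\gamma$ is small.

The two laws agree on every pattern other than $M_m$. On $M_m$ the sign is unobserved, and the total mass does not depend on $e$. So the observed data laws coincide. However, both $\Pr_e(\zeta=1)$ and $\pi_{k,\emptyset}(\zeta)=\Pr_e(M=\emptyset\mid\zeta)$ depend on $e$.

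**(iii)** It suffices to show that any set $D$ rooted at $k$ is the vertex set of a directed path from $k$. If $D\ne\{k\}$, let $k'$ be the first member of $D\setminus\{k\}$ in a topological order. Then $k\to k'$. Every other child of $k$ in $D$ is adjacent to $k'$, and so is a child of $k'$. Thus $D\setminus\{k\}$ is rooted at $k'$, and induction gives the path.

Part (ii) therefore applies whenever peeling fails. When peeling succeeds at every $k$, part (i) identifies $g(\emptyset;u)=\prod_ku_{k,\emptyset}$. ∎

### A.5 Proof of Theorem 5

**(i)** Write $\Delta(\tilde\pi)=\int\ell(\tilde\pi,\pi)\,dp$ and $\kappa=t^2/(16b)$. Unbiasedness gives $Ee^{T(\pi,\pi^\circ)}=1$ for each $\pi^\circ$. Since $(1+x)^{-1}\le1-x+2x^2$ for $|x|\le1/2$, inequality (4) gives
$$Ee^{-T(\tilde\pi,\pi)}\le\exp\Big[-n\kappa\Big\{\frac{\Delta(\tilde\pi)}{b^2\omega(t)}-2\Big\}\Big].$$
Fix $\Lambda>0$. By Markov's inequality and a union bound, with probability at least $1-2Ne^{-\Lambda}$ we have
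$$\max_{\pi^\circ\in\Pi}T(\pi,\pi^\circ)\le\Lambda,\qquad T(\tilde\pi,\pi)\ge n\kappa\Big\{\frac{\Delta(\tilde\pi)}{b^2\omega(t)}-2\Big\}-\Lambda\quad\text{for all }\tilde\pi\in\Pi.$$
On this event, the definition of $\hat\pi$ gives $T(\hat\pi,\pi)\le\Lambda$. Hence
$$\Pr\Big\{\Delta(\hat\pi)>b^2\omega(t)\Big(2+\frac{32b\Lambda}{\log N}\Big)\Big\}\le2Ne^{-\Lambda}.\tag{10}$$
Integrating this tail bound and using $\log(2N)+1\le3.5\log N$ gives
$$E\Delta(\hat\pi)\le b^2\omega(t)(2+112b)\le114b^3\omega(t).$$

**(ii)** We use Assouad's hypercube argument. By Lemma A2, there is a pair of laws with $h(P,P')\le t/2$ and
$$\delta:=\int\ell(\pi,\pi')\,d(p\wedge p')\ge\omega(t)/8.$$
Let $m=\lfloor\log_2N\rfloor\ge(\log N)/2$, and append to $X_0$ a label uniform on $[m]$. For $e\in\{0,1\}^m$, use $(p,\pi)$ on label $i$ if $e_i=0$, and $(p',\pi')$ if $e_i=1$. This defines at most $N$ mechanisms.

For neighboring vertices of the hypercube, one observation has squared Hellinger distance at most $t^2/(4m)\le1/(2n)$. Samples of size $n$ therefore have total variation distance at most $1/\sqrt2$, and the minimum of their laws has mass at least $1/4$.

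The loss is the average of $m$ label-specific losses. For any $\hat F$, the two possible losses on a given label sum to at least $\delta$, by the triangle inequality. Pairing neighboring vertices shows that the risk, averaged over $e$, is at least $\delta/8\ge\omega(t)/64$.

**(iii)** Let $\pi^\circ\in\Pi$ be within $ct$ of $\pi$. All pattern probabilities are bounded below and Lipschitz on $\Theta$. For small $c$, the chi-squared divergence of the full law $(p,\pi)$ from $(p,\pi^\circ)$ is therefore at most $t^2$. By Cauchy–Schwarz, every sample event $\mathcal E$ satisfies
$$\Pr_{p,\pi}(\mathcal E)\le\{(1+t^2)^n\Pr_{p,\pi^\circ}(\mathcal E)\}^{1/2}\le\{N\Pr_{p,\pi^\circ}(\mathcal E)\}^{1/2}.$$
Thus (10) holds under $(p,\pi)$ for $\int\ell(\hat\pi,\pi^\circ)\,dp$, with right side $\sqrt2Ne^{-\Lambda/2}$. Integrate, and add $\int\ell(\pi^\circ,\pi)\,dp\le Ct$. ∎

### A.6 Proof of Theorem 6

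The function $\Phi$ depends only on $O$, and backward induction in (6) shows that $\lambda$ is bounded. The derivative $\partial_{\eta_r}\Phi$ vanishes unless $R_{S_r}=1$. Equation (6) therefore says that $E(\partial_{\eta_r}\Phi\mid X_0,X_{S_r})=0$ at the truth. We also have $E(e_r\mid X)=0$ and $EU_0=\theta$.

For fixed $(\tilde\eta,\tilde\lambda)$ satisfying the bounds in the theorem,
$$E\Phi(\tilde\eta,\tilde\lambda)-\theta=E\{\Phi(\tilde\eta,\lambda)-\Phi(\eta,\lambda)\}+\sum_rE\big[(\tilde\lambda_r-\lambda_r)\{e_r(\tilde\eta)-e_r(\eta)\}\big].$$
In the Taylor expansion of the first term, the linear part has mean zero and the second derivatives are bounded. That term is thus $O(\|\tilde\eta-\eta\|^2)$. The sum is $O(\|\tilde\lambda-\lambda\|\,\|\tilde\eta-\eta\|)$ by Cauchy–Schwarz. So the conditional bias in each fold is $o_P(n^{-1/2})$.

The function $\Phi$ is Lipschitz on the relevant range, so $\Phi(\hat\eta,\hat\lambda)-\Phi(\eta,\lambda)$ tends to zero in $L^2(P)$, in probability. Chebyshev's inequality, conditional on the training folds, makes its centered empirical mean $o_P(n^{-1/2})$. Hence $\hat\theta=P_n\Phi(\eta,\lambda)+o_P(n^{-1/2})$, and the central limit theorem completes the proof. ∎
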